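\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Optimal Bayes Risk of Dynamic Question Design\\ for Estimating Aggregate Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurately the choice probabilities of $n$ alternatives can be estimated from $T$ adaptively selected questions, some of which may go unanswered. Fukuda and Inoue gave a lower bound on the Bayes risk when all preferences are bounded away from zero.
First, we remove that condition and raise the leading constant of their bound by a factor of at least $4n$.
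Second, as the main result, we find the exact leading constant of the optimal Bayes risk for every prior density, and we evaluate it within universal factors by a shortest-path formula. The formula holds for all preference vectors and all nonincreasing response probabilities.
Third, we determine the risk under the least favorable prior within universal factors at every horizon, and we show that its sharp constant for short questions is $27/256$.
Finally, worked examples compare these results with the earlier bound.
\end{abstract}

\section{Introduction}

A company or a public agency that runs a questionnaire pays for every question it asks. Before the survey begins, it needs to know what accuracy its budget can buy. A lower bound on the estimation error answers this only if some questionnaire comes close to the bound.

A simple example shows that the answer depends strongly on the preferences. Suppose that respondents compare two of $n$ products at a time, and that we want the market share of each product. If the products are equally popular, every comparison is informative. If one product holds half of the market and the rest share the other half equally, the leader wins almost every comparison that it enters, and its share is hard to measure. A few products of intermediate popularity make the task much easier, because they link the leader to the others. An accurate bound has to distinguish these three situations.

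Fukuda and Inoue \cite{FI} studied dynamic question design under the Luce choice model \cite{Luce}. Their main theorem concerns a smooth prior $\pi$ on preference vectors $\theta$ whose entries are all at least $\varepsilon$. It states that
\begin{equation}\label{eq:FI}
\E|\hat\theta-\theta|^2\ \ge\ \frac{(n-1)^2}{4(n-1)T/\varepsilon^2+\tilde I(\pi)},
\end{equation}
where $\tilde I(\pi)$ is the trace of the Fisher information of $\pi$ in the coordinates $\theta_1,\dots,\theta_{n-1}$. Since $\varepsilon\le1/n$, the right-hand side never exceeds $1/(4nT)$. It does not depend on the question sizes or the response probabilities, and no matching strategy is given.

Several related error bounds are known. For designs fixed in advance and bounded preference ratios, minimax rates for the log-preferences were obtained in \cite{HOX,Shah,VY}, and \cite{VY} showed that longer questions then bring diminishing returns. Without a bound on the ratios, Kleinberg et al.\ \cite{KSTV} found the sample complexity in total variation up to logarithmic factors for several families of questions, including all pairs. Chierichetti et al.\ \cite{CGK} found the adaptive complexity of learning the choice probabilities of all subsets at once. These are worst-case results for other losses, and they do not give the Bayes risk in \eqref{eq:FI}.

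The closest general results come from sequential experimental design. Li and Zhao \cite{LZ} proved that greedy rules based on Fisher information are asymptotically optimal on a compact parameter set. In quantum estimation, Gill and Massar \cite{GM} and Gill \cite{Gill} combined the van Trees inequality \cite{GL} with pointwise design bounds and two-stage designs under regularity conditions, and we follow their plan for smooth priors. Boundary conditions in the van Trees inequality were recently relaxed in \cite{Young}. This theory suggests that the limiting risk is the prior average of an optimal design value. In our problem, however, that value is an optimum over exponentially many questions, and the model degenerates at the boundary of the simplex.

We resolve both difficulties. Theorem~\ref{thm:finite} replaces \eqref{eq:FI} by a finite-horizon bound that contains no $\varepsilon$. Theorem~\ref{thm:main}, the main result, gives the exact limit of $T$ times the optimal Bayes risk for every prior density, with no smoothness or support condition. It also evaluates this limit within universal factors through shortest paths between the alternatives. A link between optimal design and shortest paths is known for pairwise measurements \cite{Xu}. The new step is Lemma~\ref{lem:metric}, which shows that a single metric captures the information in questions of all sizes. Theorem~\ref{thm:worst} treats the least favorable prior uniformly in $n$ and $T$.

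\section{System Overview}

We use the three blocks of \cite{FI}. The respondents $H$ have a preference vector $\theta$ in
\[
\Theta=\Big\{\theta\in\mathbb R^n:\ \theta_i>0,\ \textstyle\sum_i\theta_i=1\Big\},\qquad n\ge2 .
\]
At each time $t=1,\dots,T$, the designer $K$ selects a question $q_t\subseteq[n]=\{1,\dots,n\}$ with $|q_t|\ge2$. The respondents return $a_t\in q_t\cup\{0\}$, where $0$ stands for no answer. After time $T$, the estimator $E$ outputs $\hat\theta$.

A \emph{strategy} is a designer together with an estimator. Both may use all past observations and a random seed independent of $\theta$. This includes the particle filter and the $\epsilon$-greedy designer of \cite{FI}. For a prior $\pi$, the optimal Bayes risk is
\begin{equation}
R_T(\pi)=\inf_{\text{strategies}}\int_\Theta\E_\theta|\hat\theta-\theta|^2\,\pi(d\theta).
\end{equation}
Here $|\cdot|$ is the Euclidean norm. We write $e_i$ for the unit vectors, $\one$ for the all-ones vector, $\theta(q)=\sum_{i\in q}\theta_i$, and $M^+$ for the pseudoinverse of $M$. The letter $C$ denotes universal constants.

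\section{Respondent Model and Preference Estimator $E$}

This section specifies the responses and introduces the two estimates used in our upper bounds.

\subsection{Respondents $H$}

Let $p_q=p_q(\theta)\in\mathbb R^n$ have entries $p_q(i)=\theta_i/\theta(q)$ for $i\in q$, and zero elsewhere.

\begin{assumption}\label{as:model}
Given $\theta$ and the past, a question $q$ is answered with probability $\rho_{|q|}$, and the answer then has distribution $p_q$. The response probabilities are known, and they satisfy $1\ge\rho_2\ge\dots\ge\rho_n\ge0$ and $\rho_2>0$.
\end{assumption}

Assumption~\ref{as:model} is in force throughout. The case $\rho_k\equiv1$ is the likelihood used to prove \eqref{eq:FI}. A cap on the question size is obtained by setting $\rho_k=0$ above the cap. Our lower bounds also apply to strategies that must learn the $\rho_k$. We define
\begin{equation}
F_q=\mathrm{diag}(p_q)-p_qp_q^\top,\qquad
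\Sigma=\mathrm{diag}(\theta)-\theta\theta^\top,\qquad
G=\Tr\,\Sigma=1-|\theta|^2 ,
\end{equation}
and display the argument $\theta$ only when needed.

\subsection{Preference Estimator $E$}

\subsubsection{Preliminary Estimation from Successive Winners}

Algorithm~\ref{alg:winner} keeps the latest winner in the next question and records how often each alternative holds that position. The use of human choices to drive such a Markov chain is due to Sanborn and Griffiths \cite{SG}. When run on a subset $A\subseteq[n]$, the algorithm estimates $p_A$.

\begin{algorithm}[ht]
\caption{Preliminary Estimation from Successive Winners}\label{alg:winner}
\begin{algorithmic}[1]
\Require Question size $k$ with $\rho_k>0$, horizon $T$
\State Choose any alternative $X_0$
\For{$t=1,\dots,T$}
\State Form $q_t$ from $X_{t-1}$ and a uniformly random set of $k-1$ other alternatives
\State Set $X_t\gets a_t$ if $a_t\ne0$, and $X_t\gets X_{t-1}$ otherwise
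\EndFor
\State \Return $x=T^{-1}\sum_{t=1}^Te_{X_t}$
\end{algorithmic}
\end{algorithm}

\subsubsection{Correction of the Preliminary Estimate}

For a probability distribution $w$ on questions, put $M_w=\sum_qw_q\rho_{|q|}F_q$. Given $x\in\Theta$ and the responses to $T'$ new questions drawn independently from $w$, we use the classical one-step estimate
\begin{equation}\label{eq:onestep}
\hat\theta=x+\frac1{T'}\sum_{t=1}^{T'}\zeta_t,\qquad
\zeta_t=\Sigma(x)M_w(x)^+\big(e_{a_t}-p_{q_t}(x)\big),
\end{equation}
where $\zeta_t=0$ if $a_t=0$.

\section{Dynamic Question Designer $K$}

This section defines the design criterion that governs the Bayes risk, and a strategy built on it.

\subsection{Question Design Based on Squared Error}

When $x=\theta$, the second moment of $\zeta_t$ is $\Tr(\Sigma M_w^+\Sigma)$. This leads to the following problem.

\begin{problem}[Local Design Problem]\label{prob:design}
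Given $\theta\in\Theta$, find a distribution $w$ that attains
\begin{equation}\label{eq:V}
V(\theta)=\min_{w:\ \mathrm{rank}\,M_w=n-1}\Tr(\Sigma M_w^+\Sigma).
\end{equation}
\end{problem}

Lemma~\ref{lem:dual} below shows that the minimum exists.

\subsection{Solution Algorithm}

Since $\theta$ is unknown, Algorithm~\ref{alg:two} solves Problem~\ref{prob:design} at a preliminary estimate. Near the boundary of $\Theta$ it falls back on Algorithm~\ref{alg:winner}. It does not use the prior. We write $\Theta_\eta=\{x\in\Theta:\min_ix_i\ge\eta\}$.

\begin{algorithm}[ht]
\caption{Two-Stage Question Design}\label{alg:two}
\begin{algorithmic}[1]
\Require Horizon $T\ge4$, parameter $\eta\in(0,1/4]$
\State Obtain $x$ from $\lceil\eta T\rceil$ rounds of Algorithm~\ref{alg:winner} with $k=2$, and set $T'\gets T-\lceil\eta T\rceil$
\If{$x\in\Theta_\eta$}
\State Let $w^\ast$ solve Problem~\ref{prob:design} at $x$, and let $w^0$ be uniform on all questions
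\State Ask $T'$ independent questions from $w=(1-\eta)w^\ast+\eta w^0$
\State \Return the estimate \eqref{eq:onestep}
\Else
\State \Return the output of $T'$ new rounds of Algorithm~\ref{alg:winner} with $k=2$
\EndIf
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

We first derive a lower bound that holds at every horizon. We then determine the leading constant of $R_T(\pi)$ for each prior, and finally maximize the risk over priors.

\subsection{A Lower Bound on Bayes Risk at Every Horizon}

We parametrize $\Theta$ by $u\in\mathcal U=\{u\in\mathbb R^n:\one^\top u=0\}$ through $\theta_i=e^{u_i}/\sum_je^{u_j}$. Let $\partial_i$ denote the derivative along $e_i-\one/n$, so that $\partial_i\theta_j=\Sigma_{ij}$. A prior density $\pi$ corresponds to the density $\mu(u)\propto\pi(\theta)\prod_i\theta_i$ on $\mathcal U$. We call the prior \emph{regular} if $\mu$ is $C^1$ and
\[
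J=\int_{\mu>0}\frac{|\nabla\mu|^2}{\mu}\,du<\infty .
\]
The priors admitted in \eqref{eq:FI} with $\tilde I(\pi)<\infty$ are regular, and so are all Dirichlet priors.

\begin{theorem}\label{thm:finite}
Let $\kappa=\max_k\rho_k(1-1/k)$. For every regular prior and every $T$,
\begin{equation}\label{eq:finite}
R_T(\pi)\ \ge\ \frac{(\E_\pi G)^2}{\kappa T+J}.
\end{equation}
\end{theorem}

The proof uses the matrix-weighted van Trees inequality of Gill and Levit \cite{GL}, in the following form. For $B\in\mathbb R^{n\times n}$ with rows $b_1,\dots,b_n$, define
\begin{equation}\label{eq:N}
N_\theta(B)=\max_q\rho_{|q|}\Tr(B^\top F_qB),\qquad\text{where}\quad
\Tr(B^\top F_qB)=\min_{z\in\mathbb R^n}\sum_{i\in q}p_q(i)|b_i-z|^2 .
\end{equation}

\begin{lemma}\label{lem:vt}
Let $\pi$ be regular, and let $B(u)$ be a bounded $C^1$ matrix field with bounded derivatives. Put $J_B=\E_\pi|s_B|^2$, where $(s_B)_j=\mu^{-1}\sum_i\partial_i(B_{ij}\mu)$. Then
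\begin{equation}\label{eq:vt}
\big(\E_\pi\Tr(B^\top\Sigma)\big)^2\ \le\ R_T(\pi)\,\big(T\,\E_\pi N_\theta(B)+J_B\big).
\end{equation}
\end{lemma}

Appendix~\ref{app:vt} proves Lemma~\ref{lem:vt}.

\subsubsection*{Proof of Theorem~\ref{thm:finite}}

Take $B$ to be the identity matrix. Then $\Tr(B^\top\Sigma)=G$ and $J_B=J$. Since $\Tr F_q=1-|p_q|^2\le1-1/|q|$, we have $N_\theta(B)\le\kappa$. Now \eqref{eq:vt} gives \eqref{eq:finite}. \hfill$\square$

\begin{remark}
If all $\theta_i\ge\varepsilon$, then $G\ge1-\max_i\theta_i\ge(n-1)\varepsilon$. Since $\kappa\le1-1/n$, the coefficient of $1/T$ in \eqref{eq:finite} is then at least $n(n-1)\varepsilon^2$. This is $4n$ times the coefficient in \eqref{eq:FI}. Trace bounds on the information in logarithmic coordinates were used for fixed designs in \cite{HOX}.
\end{remark}

\subsection{Exact Leading Constant of the Bayes Risk}

Given $\theta$, relabel the alternatives so that $\theta_1\ge\dots\ge\theta_n$, and put $\theta_l=0$ for $l>n$. For $i<j$, give the edge $\{i,j\}$ the length
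\begin{equation}\label{eq:length}
c(i,j)=\min_{k:\,\rho_k>0}\sqrt{\frac1{\rho_k}\Big(1+\frac{\theta_i}{W_{j,k}}\Big)},\qquad
W_{j,k}=\theta_j+\theta_{j+1}+\dots+\theta_{j+k-2}.
\end{equation}
Thus $W_{j,k}$ is the largest total preference that a question of size $k$ can set against $i$ using the alternatives $j,\dots,n$. Let $d$ be the shortest-path distance in the complete graph with these lengths. Define
\begin{equation}\label{eq:Psi}
D(\theta)=\sum_j\theta_j\,d(1,j),\qquad
\Psi(\theta)=\frac{1-|\theta|^2}{\rho_2}+|\theta|^2D(\theta)^2 .
\end{equation}
The value $\Psi(\theta)$ can be computed in $O(n^3)$ operations.

\begin{theorem}\label{thm:main}
For every prior $\pi$ that has a density on $\Theta$,
\begin{equation}\label{eq:limit}
\lim_{T\to\infty}T\,R_T(\pi)=\E_\pi V(\theta).
\end{equation}
There is a sequence $\eta_T\to0$ for which Algorithm~\ref{alg:two} attains this limit for all such priors. Moreover, for all $n$, all response probabilities and all $\theta\in\Theta$,
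\begin{equation}\label{eq:formula}
\frac1{53}\,\Psi(\theta)\ \le\ V(\theta)\ \le\ 99\,\Psi(\theta).
\end{equation}
\end{theorem}

The proof rests on three lemmas. The first is the usual duality of optimal design \cite{Puk}, the second turns the dual constraint into a Lipschitz condition, and the third controls Algorithm~\ref{alg:winner} on all of $\Theta$.

\begin{lemma}\label{lem:dual}
The minimum in \eqref{eq:V} exists, $V$ is continuous on $\Theta$, and
\begin{equation}\label{eq:dual}
V(\theta)=\sup_B\big\{2\Tr(B^\top\Sigma)-N_\theta(B)\big\}=\sup_{N_\theta(B)\le1}\big(\Tr(B^\top\Sigma)\big)^2 .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:metric}
Let $\mathrm{Lip}(B)=\max_{i<j}|b_i-b_j|/c(i,j)$. Then
\begin{equation}
\tfrac1{18}\,\mathrm{Lip}(B)^2\ \le\ N_\theta(B)\ \le\ 24\,\mathrm{Lip}(B)^2 .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:winner}
Let $\gamma=(k-1)/(n-1)$. For every $\theta\in\Theta$ and $T\ge1$, the output of Algorithm~\ref{alg:winner} satisfies
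\begin{equation}
\E_\theta|x-\theta|^2\le\big(\E_\theta|x-\theta|^4\big)^{1/2}\le C\,\frac{\max_i\theta_i+\gamma}{\rho_k\gamma T}.
\end{equation}
\end{lemma}

Appendices~\ref{app:dual}--\ref{app:winner} prove these lemmas.

\subsubsection*{Proof of Theorem~\ref{thm:main}}

We prove \eqref{eq:formula} first and then \eqref{eq:limit}. Put $\sigma=1-\theta_1$, and note that $\sigma\le G\le(1+\theta_1)\sigma$.

\paragraph{(1) Upper bound in \eqref{eq:formula}.}
Let $N_\theta(B)\le1$. Subtracting $b_1$ from every row changes neither $N_\theta(B)$ nor $\Tr(B^\top\Sigma)$, so assume $b_1=0$. We have
\begin{equation}\label{eq:split}
\Tr(B^\top\Sigma)=\sum_i\theta_i\langle b_i,e_i\rangle-\Big\langle\sum_i\theta_ib_i,\ \theta\Big\rangle .
\end{equation}
Applying Lemma~\ref{lem:metric} along a shortest path gives $|b_i|\le\sqrt{18}\,d(1,i)$. Hence the second term has absolute value at most $\sqrt{18}\,|\theta|D$.

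For the first term we group alternatives with similar preferences, a device also used in \cite{CGK}. Let $h_0=1$, and let $h_{s+1}$ be the first index $i$ with $\theta_i<\theta_{h_s}/2$, as long as one exists. Let $h(i)$ be the largest $h_s\le i$. Then
\[
b_i=(b_i-b_{h(i)})+\sum_{s\ge1:\ h_s\le i}(b_{h_s}-b_{h_{s-1}}).
\]
For $i<j$, the question $\{i,j\}$ in \eqref{eq:N} gives
\[
\sqrt{\rho_2}\,|b_i-b_j|\le\frac{\theta_i+\theta_j}{\sqrt{\theta_i\theta_j}}\le2\sqrt{\theta_i/\theta_j},
\]
and the middle expression is at most $3/\sqrt2$ when $\theta_i\le2\theta_j$. Also $|\sum_{i\ge h_s}\theta_ie_i|^2\le\theta_{h_s}\sigma$ for $s\ge1$, and $\theta_{h_s}\le2^{-s}$. Therefore
\[
\sqrt{\rho_2}\,\Big|\sum_i\theta_i\langle b_i,e_i\rangle\Big|
\le\frac{3\sigma}{\sqrt2}+2\sqrt\sigma\sum_{s\ge1}\sqrt{\theta_{h_{s-1}}}
\le\Big(\frac3{\sqrt2}+4+2\sqrt2\Big)\sqrt\sigma\le9\sqrt G .
\]
By \eqref{eq:dual} and the Cauchy--Schwarz inequality,
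\[
V\le\big(9\sqrt{G/\rho_2}+\sqrt{18}\,|\theta|D\big)^2\le99\,\Psi .
\]

\paragraph{(2) Lower bound in \eqref{eq:formula}.}
For a nonconstant $f\in\mathbb R^n$, take $B=fz^\top$ with $z=\Sigma f/|\Sigma f|$. Then \eqref{eq:dual} gives
\begin{equation}\label{eq:rankone}
|\Sigma f|^2\le V\cdot N_\theta(B)=V\max_q\rho_{|q|}\,f^\top F_qf .
\end{equation}
For $f=e_1$ we have $|\Sigma f|\ge\theta_1\sigma$ and $f^\top F_qf=p_q(1)(1-p_q(1))\le\sigma$. Thus
\[
\rho_2V\ge\theta_1^2\sigma\ge\frac{\theta_1^2}{1+\theta_1}\,G ,
\]
which is at least $G/4$ if $\theta_1\ge2/3$. If $\theta_1<2/3$, the identity matrix in \eqref{eq:dual}, suitably scaled, gives $\rho_2V\ge G^2\ge G/3$. In both cases,
\begin{equation}\label{eq:GV}
G/\rho_2\le4V .
\end{equation}

Next take $f_j=d(1,j)$. Then $\mathrm{Lip}(B)\le1$, so \eqref{eq:rankone} and Lemma~\ref{lem:metric} give $|\Sigma f|^2\le24V$. The direct edge with $k=2$ gives $f_j^2\le(1+\theta_1/\theta_j)/\rho_2$. Hence
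\begin{equation}\label{eq:direct}
\sum_j\theta_j^2f_j^2\le\frac1{\rho_2}\sum_{j\ge2}\theta_j(\theta_j+\theta_1)\le\frac\sigma{\rho_2}\le4V .
\end{equation}
Since $(\Sigma f)_j=\theta_jf_j-\theta_jD$, the triangle inequality yields $|\theta|D\le(2+\sqrt{24})\sqrt V\le7\sqrt V$. Together with \eqref{eq:GV}, this proves $\Psi\le53V$.

By \eqref{eq:direct} and the Cauchy--Schwarz inequality, we also have $D^2\le(n-1)/\rho_2$. Step (1) therefore shows that $V$ is bounded on $\Theta$ by $99n/\rho_2$.

\paragraph{(3) Upper bound in \eqref{eq:limit}.}
From now on $n$ and the $\rho_k$ are fixed. By Lemma~\ref{lem:winner}, there is $C_0=C_0(n,\rho_2)$ such that $t$ rounds of Algorithm~\ref{alg:winner} with $k=2$ give
\begin{equation}\label{eq:pilot}
\sup_\theta\E_\theta|x-\theta|^4\le C_0^2/t^2 .
\end{equation}
Let $C_\eta$ denote constants that depend only on $n$, the $\rho_k$ and $\eta$.

In Algorithm~\ref{alg:two}, condition on $x\in\Theta_\eta$. Since $M_w\succeq\eta M_{w^0}$ and $\Theta_\eta$ is compact, $|\zeta_t|\le C_\eta$. Since $M_w\succeq(1-\eta)M_{w^\ast}$, the value of $\E_\theta|\zeta_t|^2$ at $\theta=x$ is at most $V(x)/(1-\eta)$. The mean
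\[
\E_\theta\zeta_t=\Sigma(x)M_w(x)^+\sum_qw_q\rho_{|q|}\big(p_q(\theta)-p_q(x)\big)
\]
vanishes at $\theta=x$. The derivative of $p_q$ with respect to $u$ is $F_q$. So the derivative of this mean at $\theta=x$ is $\Sigma M_w^+M_w=\Sigma$, which is also the derivative of $\theta$. It follows that, for all $\theta\in\Theta$,
\[
|\E_\theta\zeta_t-(\theta-x)|\le C_\eta|\theta-x|^2,\qquad
\E_\theta|\zeta_t|^2\le\frac{V(x)}{1-\eta}+C_\eta|\theta-x| .
\]
Indeed, Taylor's theorem gives both bounds when $|\theta-x|\le\eta/2$, and the bound on $|\zeta_t|$ gives them otherwise.

The conditional risk is the variance plus the squared bias, so it is at most
\[
\frac1{T'}\Big(\frac{V(x)}{1-\eta}+C_\eta|\theta-x|\Big)+C_\eta|\theta-x|^4 .
\]
If $x\notin\Theta_\eta$, the conditional risk is at most $C_0/T'$. Averaging over $x$ and using \eqref{eq:pilot}, we obtain
\[
T\,\E_\theta|\hat\theta-\theta|^2\le\frac T{T'}\,\E_\theta\Big[\frac{V(x)}{1-\eta}1_{\{x\in\Theta_\eta\}}+C_01_{\{x\notin\Theta_\eta\}}\Big]+\frac{C_\eta}{\sqrt T}.
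\]
Let $\eta=\eta_T\to0$ so slowly that $C_{\eta_T}/\sqrt T\to0$ and $\eta_TT\to\infty$. Then $x\to\theta$ in probability. Since $V$ is bounded and continuous, the right-hand side tends to $V(\theta)$ for each $\theta\in\Theta$, and it is bounded uniformly in $\theta$ and $T$. By dominated convergence, $T$ times the Bayes risk of Algorithm~\ref{alg:two} has upper limit at most $\E_\pi V$.

\paragraph{(4) Lower bound in \eqref{eq:limit} for smooth priors.}
Suppose that $\mu=\varphi^2$ with $\varphi$ smooth and compactly supported, so that the prior is regular. Fix $\delta>0$. By Lemma~\ref{lem:dual}, each point of the support has a neighborhood on which some constant matrix satisfies
\[
2\Tr(B^\top\Sigma)-N_\theta(B)\ge V(\theta)-\delta .
\]
The left-hand side is concave in $B$. A finite partition of unity therefore gives a smooth, compactly supported field $B(u)$ that satisfies this inequality on the whole support. Lemma~\ref{lem:vt} and the arithmetic--geometric mean inequality give
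\[
TR_T(\pi)\ge2\,\E_\pi\Tr(B^\top\Sigma)-\E_\pi N_\theta(B)-J_B/T\ge\E_\pi V-\delta-J_B/T .
\]
Hence $\liminf_TTR_T(\pi)\ge\E_\pi V$.

\paragraph{(5) Lower bound in \eqref{eq:limit} for arbitrary densities.}
Fix $\eta,A>0$. Take a strategy of horizon $T$ whose Bayes risk is at most $R_T(\pi)+T^{-2}$. Append $\lceil\eta T\rceil$ rounds of Algorithm~\ref{alg:winner} with $k=2$ to obtain $x$. Let $\hat\theta'$ be the projection of $\hat\theta$ onto the ball with center $x$ and radius $r=A/\sqrt T$.

If $\theta$ lies in this ball, the projection does not increase the error. Otherwise, $|\hat\theta'-\theta|^2\le4|x-\theta|^2\le4|x-\theta|^4/r^2$. In every case $|\hat\theta'-\theta|\le r+|x-\theta|$. By \eqref{eq:pilot}, for all $\theta$,
\[
T\,\E_\theta|\hat\theta'-\theta|^2\le T\,\E_\theta|\hat\theta-\theta|^2+\frac{4C_0^2}{\eta^2A^2},\qquad
T\,\E_\theta|\hat\theta'-\theta|^2\le2A^2+\frac{2C_0}\eta .
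\]
The second bound allows us to change the prior. For any density $\pi'$,
\[
TR_{T+\lceil\eta T\rceil}(\pi')\le TR_T(\pi)+\frac1T+\frac{4C_0^2}{\eta^2A^2}+\Big(2A^2+\frac{2C_0}\eta\Big)\|\pi-\pi'\|_{L^1}.
\]
If $\pi'$ is as in step (4), the left-hand side has lower limit at least $\E_{\pi'}V/(1+\eta)$. Such priors approximate $\pi$ in $L^1$, as one sees by approximating $\sqrt\mu$ in $L^2$. Since $V$ is bounded, letting $T\to\infty$ and then $\pi'\to\pi$ gives
\[
\frac{\E_\pi V}{1+\eta}\le\liminf_TTR_T(\pi)+\frac{4C_0^2}{\eta^2A^2}.
\]
Letting $A\to\infty$ and then $\eta\to0$ finishes the proof. \hfill$\square$

\begin{remark}
The two terms of $\Psi$ correspond to the two terms of \eqref{eq:split}. The first is the cost of comparing each alternative with those of nearby preference. The second is the cost of normalizing the preferences to sum to one. It is large when much of the total preference lies far from the leader in the distance $d$.
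\end{remark}

\subsection{Bayes Risk under the Least Favorable Prior}

Theorem~\ref{thm:main} fixes the prior and lets $T$ grow. We now allow the prior to depend on $T$. Define
\[
R_T^\ast=\sup_\pi R_T(\pi),\qquad\lambda=\max_k\rho_k\frac{k-1}{n-1},
\]
where the supremum is over priors with densities. Let $k$ attain $\lambda$, and put $\gamma=(k-1)/(n-1)$.

\begin{theorem}\label{thm:worst}
For all $n$, all $T\ge1$ and all response probabilities,
\begin{equation}\label{eq:worst}
\frac3{200}\min\Big\{1,\frac1{\lambda T}\Big\}\le R_T^\ast\le C\min\Big\{1,\frac1{\lambda T}\Big\}.
\end{equation}
Along any sequence of problems with $\lambda T\to\infty$ and $\gamma\to0$,
\begin{equation}\label{eq:sharp}
\lambda T\,R_T^\ast\ \longrightarrow\ \frac{27}{256}.
\end{equation}
Both upper bounds are attained uniformly over $\theta\in\Theta$.
\end{theorem}

\subsubsection*{Proof of Theorem~\ref{thm:worst}}

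Write $m=\lambda T$. The upper bound in \eqref{eq:worst} follows from Lemma~\ref{lem:winner}, because two probability vectors are at squared distance at most $2$.

\paragraph{(1) Lower bounds.}
Fix $\beta\ge1$ and $\delta>0$. Let $\theta=(a,(1-a)v)$, where $a\sim\mathrm{Beta}(3\beta,\beta)$ and $v$ is an independent probability vector with entries at most $(1+\delta)/(n-1)$. For $n>2$, choose the density of $v$ in logarithmic coordinates to be the square of a smooth, compactly supported function.

The map from $u$ to $\big(\log\frac a{1-a},\,(u_j-u_n)_{2\le j<n}\big)$ has constant Jacobian determinant. Hence $\mu$ is $a^{3\beta}(1-a)^\beta$ times a function of $v$, and the prior is regular. Moreover $\partial_1\log\mu=3\beta-4\beta a$.

Apply Lemma~\ref{lem:vt} with $B=e_1e_1^\top$. The moments of the Beta distribution give
\[
\E_\pi\Tr(B^\top\Sigma)=\E[a(1-a)]=\frac{3\beta}{16\beta+4},\qquad J_B=\frac{3\beta^2}{4\beta+1}\le\beta .
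\]
Only questions containing alternative $1$ contribute to $N_\theta(B)$, and for these $\Tr(B^\top F_qB)\le1-p_q(1)\le\theta(q\setminus\{1\})/a$. Thus $N_\theta(B)\le(1+\delta)\lambda(1-a)/a$. Since $\E[(1-a)/a]=\beta/(3\beta-1)$, letting $\delta\to0$ gives
\[
R_T^\ast\ge\Big(\frac{3\beta}{16\beta+4}\Big)^2\Big/\Big(\frac{\beta m}{3\beta-1}+\beta\Big).
\]
The choice $\beta=1$ proves the lower bound in \eqref{eq:worst}. The choice $\beta=\sqrt m$ proves the lower bound in \eqref{eq:sharp}.

\paragraph{(2) Separation of large and small preferences.}
It remains to construct a strategy for \eqref{eq:sharp}. Fix small constants $0<\delta\le\eta<1/8$, and put $\rho=\rho_k$, so that $\rho T=m/\gamma$. The symbols $O$ and $o$ refer to the given sequence with $\eta$ and $\delta$ fixed. We write $\omega$ for terms whose upper limit along the sequence tends to zero as $\delta\to0$ with $\eta$ fixed. All bounds are uniform in $\theta$, and all outputs are probability vectors.

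Obtain $x$ from $\lfloor\eta T\rfloor$ rounds of Algorithm~\ref{alg:winner} with size $k$. By Lemma~\ref{lem:winner}, the event $|x-\theta|>\delta/2$ has probability $O(m^{-2})$, so it contributes $o(1/m)$ to the risk. From now on we condition on a value of $x$ with $|x-\theta|\le\delta/2$.

If $\max_ix_i<\eta$, spend the remaining rounds on a new run of Algorithm~\ref{alg:winner} with size $k$. Its risk is at most $C(\eta+\gamma)/m$, which is eventually below $27/(256m)$ when $\eta$ is small.

Otherwise, let $i^\ast$ maximize $x_i$, and put
\[
\mathcal H=\{i:x_i\ge\delta\},\quad\mathcal L=[n]\setminus\mathcal H,\quad
a=\theta_{i^\ast},\quad h=\theta(\mathcal H),\quad s=1-h .
\]
Then $\theta=hp_{\mathcal H}+sp_{\mathcal L}$, and
\[
|\mathcal H|\le1/\delta,\qquad\eta/2\le a\le h,\qquad\max_{j\in\mathcal L}\theta_j\le2\delta,\qquad|x(\mathcal H)-h|\le\sqrt\delta/2 .
\]
Since $\gamma\to0$, eventually $|\mathcal L|\ge k$, and both $\gamma'=(k-1)/|\mathcal L|$ and $(k-1)/(|\mathcal L|-1)$ lie in $[\gamma,2\gamma]$.

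Run Algorithm~\ref{alg:winner} for $\lfloor\eta T\rfloor$ rounds on $\mathcal H$ with size $2$, and for $\lfloor\eta T\rfloor$ rounds on $\mathcal L$ with size $k$. If $|\mathcal H|=1$, then $p_{\mathcal H}$ is known and the first run is omitted. Lemma~\ref{lem:winner} and $\rho_2\ge\rho$ give
\begin{equation}\label{eq:parts}
\E|\hat p_{\mathcal H}-p_{\mathcal H}|^2\le\frac{C\gamma}{\delta\eta m}=o(1/m),\qquad
\E|\hat p_{\mathcal L}-p_{\mathcal L}|^2\le\frac{C(\min\{1,\delta/s\}+\gamma)}{\eta m}.
\end{equation}

\paragraph{(3) Estimation of $h$.}
We use the repeated offers of Agrawal et al.\ \cite{AAGZ}. Perform $n_e=\lfloor(1-4\eta)\rho T\rfloor$ independent epochs. In each epoch, draw a uniform $(k-1)$-subset $Z$ of $\mathcal L$, and ask $Z\cup\{i^\ast\}$ until $i^\ast$ is chosen. Let $Y$ count the answers in $Z$ during the epoch.

Given $Z$, the count $Y$ is geometric with mean $\xi=\theta(Z)/a\le2/\eta$ and variance $\xi+\xi^2$. The length of the epoch is geometric with mean $(1+\xi)/\rho$. Furthermore,
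\[
\E\xi=\frac{\gamma's}a,\qquad
\E\xi^2\le\frac{\gamma'\sum_{j\in\mathcal L}\theta_j^2+\gamma'^2s^2}{a^2}\le\frac{4(\delta+\gamma)}\eta\,\E\xi .
\]
The total length has mean at most $(1-4\eta+o(1))T$ and variance $O(T/\rho)$. At least $(1-3\eta)T$ rounds are available. By Chebyshev's inequality, they are insufficient with probability $O(1/(\rho T))=o(1/m)$. In that event we output $x$. Up to $o(1/m)$ in the risk, we may therefore analyze the epochs without a time limit.

Let $\bar Y$ be the average count. Since $\mathrm{Var}\,Y\le\E\xi+2\E\xi^2$, the variable $\bar Y/\gamma'$ has mean $s/a$ and satisfies
\[
m\,\mathrm{Var}(\bar Y/\gamma')\le\frac s{a(1-4\eta)}+\omega .
\]
We estimate $y=s/h$ by $\hat y=\hat p_{\mathcal H}(i^\ast)\,\bar Y/\gamma'$. The two factors are independent, and $p_{\mathcal H}(i^\ast)=a/h$. Hence \eqref{eq:parts} gives
\[
m\,\E(\hat y-y)^2\le\frac{as}{h^2(1-4\eta)}+\omega .
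\]
Set $\hat h=\min\{1/(1+\hat y),\ x(\mathcal H)+\sqrt\delta/2\}$. The second entry lies in $[h,h+\sqrt\delta]$, and $h=1/(1+y)$. Thus $\hat h=1/(1+y')$ for some $y'$ between $\hat y$ and $y$, and
\[
|\hat h-h|=h\hat h\,|y'-y|\le h(h+\sqrt\delta)\,|\hat y-y| .
\]
Using $a\le h$, we conclude that
\begin{equation}\label{eq:hhat}
m\,\E(\hat h-h)^2\le\frac{h^3s}{1-4\eta}+\omega .
\end{equation}

\paragraph{(4) The final estimate.}
Output $\hat\theta=\hat h\hat p_{\mathcal H}+(1-\hat h)\hat p_{\mathcal L}$. Then
\[
\hat\theta-\theta=(\hat h-h)(p_{\mathcal H}-p_{\mathcal L})+\hat h(\hat p_{\mathcal H}-p_{\mathcal H})+(1-\hat h)(\hat p_{\mathcal L}-p_{\mathcal L}).
\]
We have $|p_{\mathcal H}-p_{\mathcal L}|^2\le1+\min\{1,2\delta/s\}$. By \eqref{eq:hhat}, $m$ times the mean square of the first term is at most $h^3s/(1-4\eta)+\omega$. The second term has mean square $o(1/m)$. For the third term, $\hat h$ is independent of $\hat p_{\mathcal L}$, and $\E(1-\hat h)^2\le2s^2+O(1/m)$. By \eqref{eq:parts}, its mean square is $\omega/m$.

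Since $h^3s=h^3(1-h)\le27/256$, Minkowski's inequality gives
\[
m\,\E|\hat\theta-\theta|^2\le\frac{27}{256(1-4\eta)}+\omega .
\]
Taking the upper limit along the sequence, then letting $\delta\to0$ and $\eta\to0$, proves \eqref{eq:sharp}. \hfill$\square$

\section{Worked Examples}

This section evaluates the bounds in cases that can be computed by hand.

First, let every question be answered, and let $\pi$ be the symmetric Dirichlet prior with total parameter $\alpha_0$. Then $\partial_i\log\mu=\alpha_0(1/n-\theta_i)$. This gives $\bar G:=\E_\pi G=(1-1/n)\alpha_0/(\alpha_0+1)$ and $J=\alpha_0\bar G$. Always asking the full question and returning the posterior mean has risk $\bar G/(\alpha_0+T)$. By Theorem~\ref{thm:finite},
\[
\frac{\bar G}{\alpha_0+(1+1/\alpha_0)T}\le R_T(\pi)\le\frac{\bar G}{\alpha_0+T}.
\]
For the uniform prior, the lower bound is therefore within a factor $1+1/n$ of the optimum at every horizon. With the values $n=7$ and $T=100$ used in \cite{FI}, it gives $0.00618\le R_T(\pi)\le0.00701$. At these values, \eqref{eq:FI} is below $0.00031$ for every prior that it admits.

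Second, let $\theta$ be the uniform vector, with any response probabilities. Drawing uniform questions of a size that attains $\kappa$ gives $M_w=\frac{n\kappa}{n-1}\Sigma$, so $V\le G^2/\kappa$. The identity matrix in \eqref{eq:dual}, suitably scaled, gives the reverse inequality. Hence the leading constant of Theorem~\ref{thm:finite} becomes exact as the prior concentrates near this vector. The best question size there maximizes $\rho_k(1-1/k)$, whereas the worst case is governed by the maximum of $\rho_k(k-1)$.

Third, we return to the example in the Introduction. Let $\rho_2=1$ and $\rho_k=0$ for $k>2$, so that $c(i,j)=\sqrt{1+\theta_i/\theta_j}$. With one leader of preference $1/2$ and equal followers, $d(1,j)=\sqrt n$ for all $j>1$. To insert intermediate products, take preferences proportional to $2^{-1},\dots,2^{-r}$, followed by $2^r$ copies of $2^{-r}$. Then $\log(\theta_1/\theta_j)\le d(1,j)\le\sqrt3\,r$, so $D$ has order $\log n$.

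Table~\ref{tab} lists the consequences of Theorem~\ref{thm:main}. The smallest preference has order $1/n$ in all three cases, so no bound expressed through $n$ and $\varepsilon$ alone can be accurate for all of them.

\begin{table}[ht]
\centering
\caption{Order in $n$ of the coefficient of $1/T$, for pairwise questions and smooth priors concentrated near the given vector}\label{tab}
\begin{tabular}{lcc}
\hline
Preference vector & Bound \eqref{eq:FI} & Optimal Bayes risk\\
\hline
Uniform & $1/n$ & $1$\\
One leader, with intermediate products & $1/n$ & $\log^2n$\\
One leader, with equal followers & $1/n$ & $n$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

We replaced the lower bound \eqref{eq:FI} by an exact asymptotic description of the optimal Bayes risk, valid for every prior density. Its leading constant is given within universal factors by a shortest-path formula in the preferences and the response probabilities. We also obtained a finite-horizon bound without a floor on the preferences, and matching bounds for the least favorable prior.

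The limit in Theorem~\ref{thm:main} is taken for fixed $n$, and the factors $53$ and $99$ have not been optimized. Our strategies use known response probabilities, and we make no claim that Algorithm~\ref{alg:two} is computationally efficient. How close the information-gain designer of \cite{FI} comes to the optimal constant remains open.

\appendix

\section{Appendix: Proof of Lemma~\ref{lem:vt}}\label{app:vt}

By conditioning on the seed, it suffices to treat deterministic strategies. Such a strategy has finitely many possible histories $y$. Its likelihood $\ell(y\mid u)$ has score
\[
S=\nabla\log\ell=\sum_{t:\,a_t\ne0}(e_{a_t}-p_{q_t}).
\]
Given $u$ and the past, the contribution of time $t$ has mean zero and covariance $\rho_{|q_t|}F_{q_t}$. Therefore $\E[S\mid u]=0$ and $\E[|B^\top S|^2\mid u]\le TN_\theta(B)$. For $Z=B^\top S+s_B$, it follows that
\[
\E|Z|^2\le T\,\E_\pi N_\theta(B)+J_B .
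\]
The gradient of $\mu$ vanishes where $\mu=0$, and it is integrable because $J<\infty$. The functions $\theta$, $B$ and $\ell$ are bounded and have bounded derivatives. We may thus integrate by parts on $\mathcal U$ without boundary terms:
\[
\E\langle\hat\theta-\theta,Z\rangle
=\sum_y\sum_{i,j}\int(\hat\theta_j(y)-\theta_j)\,\partial_i(B_{ij}\ell\mu)\,du
=\E_\pi\sum_{i,j}B_{ij}\Sigma_{ij}.
\]
The Cauchy--Schwarz inequality and an infimum over strategies give \eqref{eq:vt}. \hfill$\square$

\section{Appendix: Proof of Lemma~\ref{lem:dual}}\label{app:dual}

For a distribution $w$ on questions, let
\[
v(w)=\sup_B\big\{2\Tr(B^\top\Sigma)-\Tr(B^\top M_wB)\big\}.
\]
The range of $\Sigma$ is $\one^\perp$, and $M_w\one=0$. Hence $v(w)=\Tr(\Sigma M_w^+\Sigma)$ if $M_w$ has rank $n-1$, and $v(w)=\infty$ otherwise. The function $v$ is lower semicontinuous, and it is finite at the uniform distribution because $\rho_2>0$. Its minimum therefore exists and equals $V(\theta)$.

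By Sion's theorem \cite{Sion}, the minimum and supremum may be exchanged for a continuous function that is convex in a variable ranging over a compact convex set and concave in a variable ranging over a convex set. Since $\max_w\Tr(B^\top M_wB)=N_\theta(B)$, this gives the first equality in \eqref{eq:dual}. Optimizing over the scale of $B$ gives the second.

Finally, $N_\theta(B)=0$ only if all rows of $B$ are equal. So $V(\theta)$ is the maximum of the jointly continuous function $(\Tr(B^\top\Sigma))^2/N_\theta(B)$ over the compact set $\{B:\one^\top B=0,\ \Tr(B^\top B)=1\}$. Hence $V$ is continuous. \hfill$\square$

\section{Appendix: Proof of Lemma~\ref{lem:metric}}\label{app:metric}

\subsubsection*{Proof of the first inequality}

By homogeneity, it suffices to assume $N_\theta(B)\le1$ and show $\mathrm{Lip}(B)\le\sqrt{18}$. Fix $i<j$ and $k$ with $\rho_k>0$. For a nonempty set $X$, let $b_X=\sum_{l\in X}\theta_lb_l/\theta(X)$.

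Let $X$ and $Y$ be disjoint and nonempty, with $|X\cup Y|\le k$. Since the response probabilities are nonincreasing, the variance of the rows under $p_{X\cup Y}$ is at most $1/\rho_k$. This variance is at least the variance between the two groups, which gives
\begin{equation}\label{eq:groups}
\sqrt{\rho_k}\,|b_X-b_Y|\le\frac{\theta(X)+\theta(Y)}{\sqrt{\theta(X)\theta(Y)}}.
\end{equation}
The right-hand side is at most $3/\sqrt2$ when the two masses are within a factor of two.

Let $Y$ be the shortest initial segment of $\{j,\dots,j+k-2\}\cap[n]$ with $\theta(Y)\ge\theta_i$, or the whole set if there is no such segment. In the first case $\theta_i\le\theta(Y)\le2\theta_i$. In the second case $\theta(Y)=W_{j,k}<\theta_i$, and for $X=\{i\}$ the square of the right-hand side of \eqref{eq:groups} is at most $3+\theta_i/W_{j,k}$. In both cases,
\begin{equation}\label{eq:iY}
\sqrt{\rho_k}\,|b_i-b_Y|\le\frac3{\sqrt2}\sqrt{1+\theta_i/W_{j,k}} .
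\end{equation}

We next compare $b_Y$ with $b_j$. Every element of $Y$ has preference at most $\theta_j$. We can therefore split $Y\setminus\{j\}$ greedily into pieces $Z$ with mass in $[\theta_j,2\theta_j]$, except for at most one piece $Z_0$ of smaller mass. We have
\[
b_Y-b_j=\sum_Z\frac{\theta(Z)}{\theta(Y)}(b_Z-b_j).
\]
By \eqref{eq:groups}, each piece other than $Z_0$ satisfies $\sqrt{\rho_k}\,|b_Z-b_j|\le3/\sqrt2$. For $Z_0$, the same inequality gives
\[
\sqrt{\rho_k}\,\theta(Z_0)\,|b_{Z_0}-b_j|\le\sqrt{\theta(Z_0)/\theta_j}\,\big(\theta_j+\theta(Z_0)\big)\le\theta_j+\theta(Z_0).
\]
The masses of all pieces and $\theta_j$ add up to $\theta(Y)$. Hence $\sqrt{\rho_k}\,|b_Y-b_j|\le3/\sqrt2$. Adding \eqref{eq:iY} and minimizing over $k$, we obtain $|b_i-b_j|\le3\sqrt2\,c(i,j)$.

\subsubsection*{Proof of the second inequality}

Assume $\mathrm{Lip}(B)\le1$, and let $q$ have size $k$ with $\rho_k>0$. For $j\in q$, put $\tau_j=\sum_{l\in q,\,l\ge j}\theta_l$. If $i<j$ both lie in $q$, then $\tau_j$ has at most $k-1$ terms, so $\tau_j\le W_{j,k}$. Also $\theta_i+\tau_j\le\tau_i$. Thus
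\begin{equation}\label{eq:tail}
\sqrt{\rho_k}\,|b_i-b_j|\le\sqrt{1+\theta_i/\tau_j}\le\sqrt{\tau_i/\tau_j}.
\end{equation}
Let $j_0=\min q$, and let $j_{s+1}$ be the first $j\in q$ with $\tau_j<\tau_{j_s}/2$, as long as one exists. For $j\in q$, apply \eqref{eq:tail} along $j_0,j_1,\dots$ up to the last $j_s\le j$, and then from that $j_s$ to $j$. This gives
\[
\sqrt{\rho_k}\,|b_j-b_{j_0}|\le\sqrt2+\sum_{s\ge1}\sqrt{\tau_{j_{s-1}}/\tau_{j_s}}\;1_{\{j\ge j_s\}} .
\]
Under $p_q$, the event $\{j\ge j_s\}$ has probability $\tau_{j_s}/\tau_{j_0}\le2^{-s}$. By \eqref{eq:N} and Minkowski's inequality in $L^2(p_q)$,
\[
\sqrt{\rho_k\Tr(B^\top F_qB)}\le\sqrt2+\sum_{s\ge1}\sqrt{\tau_{j_{s-1}}/\tau_{j_0}}\le2+2\sqrt2<\sqrt{24}.
\]
Maximizing over $q$ finishes the proof. \hfill$\square$

\section{Appendix: Proof of Lemma~\ref{lem:winner}}\label{app:winner}

The argument uses a minorization of the kind known for iterated resampling chains \cite{ALV}. Let $P$ be the transition matrix of $(X_t)$. For $i\ne j$,
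\[
\theta_iP(i,j)=\rho_k\binom{n-1}{k-1}^{-1}\sum_{|q|=k,\ i,j\in q}\frac{\theta_i\theta_j}{\theta(q)}
\]
is symmetric in $i$ and $j$. Hence $\theta$ is stationary.

From state $i$, the question contains a given $j\ne i$ with probability $\gamma$, and $\E[\theta(q)\mid j\in q]\le\theta_i+\theta_j+\gamma$. Also $\E\,\theta(q)\le\theta_i+\gamma$. Jensen's inequality now gives, for all $i$ and $j$ including $j=i$,
\[
P(i,j)\ge g\theta_j,\qquad g=\frac{\rho_k\gamma}{2\max_l\theta_l+\gamma}\le1 .
\]
Each step therefore contracts total variation by a factor $1-g$, so $|P^t(i,\cdot)-\theta|\le2(1-g)^t$.

It suffices to show that $\E|x-\theta|^4\le C/(gT)^2$. This is trivial if $gT<1$, so assume $gT\ge1$. Put $l=\lceil1/g\rceil$ and
\[
Q=\sum_{t=1}^T(e_{X_t}-\theta),\qquad Q_r=\E\big[Q\mid X_0,\dots,X_{\min\{rl,T\}}\big].
\]
Each $Q_r$ is the observed partial sum plus a remainder of norm at most $2/g$. Thus $Q_0$ and all increments of the martingale $(Q_r)$ have norm at most $b=8/g$. It follows that $\E|Q_r|^2\le(r+1)b^2$. Expanding the fourth power and using the martingale property gives
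\[
\E|Q_{r+1}|^4\le\E|Q_r|^4+8b^2\,\E|Q_r|^2+3b^4 ,
\]
so $\E|Q_r|^4\le C(r+1)^2b^4$. We have $Q_r=Q$ for $r=\lceil T/l\rceil\le2gT$. Since $x-\theta=Q/T$, the claim follows. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{FI} K.~Fukuda and M.~Inoue. Dynamic question design for efficient estimation of aggregate human preferences. arXiv:2608.17459, 2026.

\bibitem{Luce} R.~D. Luce. \emph{Individual Choice Behavior: A Theoretical Analysis}. Wiley, 1959.

\bibitem{HOX} B.~Hajek, S.~Oh, and J.~Xu. Minimax-optimal inference from partial rankings. In \emph{Advances in Neural Information Processing Systems 27}, 2014.

\bibitem{Shah} N.~B. Shah, S.~Balakrishnan, J.~Bradley, A.~Parekh, K.~Ramchandran, and M.~J. Wainwright. Estimation from pairwise comparisons: Sharp minimax bounds with topology dependence. \emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem{VY} M.~Vojnovi\'c and S.-Y. Yun. Parameter estimation for Thurstone choice models. arXiv:1705.00136, 2017.

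\bibitem{KSTV} J.~Kleinberg, A.~Saberi, X.~Tan, and G.~Velegkas. Learning distributions from multiple data providers. arXiv:2607.24732, 2026.

\bibitem{CGK} F.~Chierichetti, M.~Giacchini, R.~Kumar, S.~Lattanzi, A.~Panconesi, E.~Tani, and A.~Tomkins. Learning multinomial logits in $O(n\log n)$ time. arXiv:2601.04423, 2026.

\bibitem{LZ} X.~Li and H.~Zhao. Globally-optimal greedy experiment selection for active sequential estimation. arXiv:2402.08602, 2024.

\bibitem{GM} R.~D. Gill and S.~Massar. State estimation for large ensembles. \emph{Physical Review A}, 61:042312, 2000.

\bibitem{Gill} R.~D. Gill. Conciliation of Bayes and pointwise quantum state estimation. In \emph{Quantum Stochastics and Information}. World Scientific, 2008.

\bibitem{GL} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.

\bibitem{Young} E.~H. Young. The augmented van Trees inequality. arXiv:2603.04686, 2026.

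\bibitem{Xu} H.~Xu. Optimal measurement network of pairwise differences. \emph{Journal of Chemical Information and Modeling}, 59:4720--4728, 2019.

\bibitem{SG} A.~N. Sanborn and T.~L. Griffiths. Markov chain Monte Carlo with people. In \emph{Advances in Neural Information Processing Systems 20}, 2007.

\bibitem{Puk} F.~Pukelsheim. \emph{Optimal Design of Experiments}. Wiley, 1993.

\bibitem{AAGZ} S.~Agrawal, V.~Avadhanula, V.~Goyal, and A.~Zeevi. MNL-bandit: A dynamic learning approach to assortment selection. \emph{Operations Research}, 67:1453--1485, 2019.

\bibitem{Sion} M.~Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8:171--176, 1958.

\bibitem{ALV} C.~Andrieu, A.~Lee, and M.~Vihola. Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. \emph{Bernoulli}, 24:842--872, 2018.

\end{thebibliography}

\end{document}
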